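# Channel Capacity to Second Order under Block Wasserstein Noise Ambiguity and Maximal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic codes for the vector Gaussian channel when the law of the whole noise block is known only to lie within Wasserstein distance $r$ of the nominal law, and every message must be decoded reliably. This amounts to an adversary who sees both the codeword and the Gaussian noise. Without the Gaussian noise, it is an open sphere-packing problem. For the $W_\infty$ ball, any nonzero channel matrix and any nonsingular nominal covariance, we determine the capacity up to $O(r^3\log^2(1/r))$ as $r\to0$. With $r/\sqrt\epsilon$ in place of $r$, the same formula holds for the $W_2$ ball at error probability $\epsilon$. For the scalar channel we also find the first two terms of the low-SNR expansion, uniformly over all radii. In both regimes random coding is optimal to second order, although the analogous statement for spherical codes is unknown. The converse uses a small part of the Gaussian noise to turn a minimum-distance constraint into a bound on the number of close pairs of codewords. The exact capacity at a fixed radius remains open.

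*Keywords:* distributionally robust coding, Wasserstein distance, omniscient adversary, Gilbert–Varshamov bound, distance distribution.

## I. Introduction

### A. Literature context

A code is designed for a model of the noise, and the model is never exact. Malik, Kargin, Kostina and Hassibi [1] describe the mismatch by a Wasserstein ball around a Gaussian law, in order to bridge the stochastic and worst-case views of communication. They compute the compound capacity [2] when the noise letters are i.i.d. with a law in the ball. For a scalar channel with power $B$, nominal variance $\sigma^2$ and radius $r$, it equals
$$\tfrac12\log\left(1+B/(\sigma+r)^2\right).\tag{1}$$

An i.i.d. noise stays stochastic however large $r$ is. The worst case is reached by placing the ball on the law of the entire noise block and requiring every message to be reliable. The noise is then a Gaussian block plus a perturbation chosen with knowledge of that block and of the codeword. At $r=0$ this is Shannon's problem. At $\sigma=0$ it is Blachman's packing problem [3], which is open.

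The obstacle is the rate of spherical codes. Unit vectors with pairwise inner products at most $\gamma$ exist at the Gilbert–Varshamov (GV) rate $-\frac12\log(1-\gamma^2)$ [4], which is of order $\gamma^2$ for small $\gamma$. The upper bound of [5] is of order $\gamma^2\log(1/\gamma)$. To our knowledge, recent progress on linear programming bounds [6] has not removed the logarithm.

Capacity theorems for arbitrarily varying channels avoid this obstacle by weakening the adversary. They allow shared randomness [7], [8], hide the codeword wholly or partly [9], [10], or hide the channel noise [11]. We know of no earlier treatment of the present model. The closest work in method is [12]–[14]. There, lower bounds on the distance distribution show that the random coding error exponent of a known channel stays tight somewhat below the critical rate.

### B. Contributions

We determine the capacity through order $r^2$ for the vector channel of [1] with a nonsingular Gaussian center (Theorem II.1). For the scalar channel we give a GV-type achievable rate for every radius, and a bound on its gap to capacity that is uniform in the signal-to-noise ratio (Theorem II.2). This yields the low-SNR expansion (Corollary II.3). The results transfer to the $W_2$ ball at a fixed error probability (Corollary II.4).

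The first-order term follows from the Elias–Bassalygo argument [15], which passes to a local subcode. That subcode is a spherical code with $\gamma=O(r)$, so the second-order term would follow if the GV rate were known to be optimal. Using [5] instead improves the Elias–Bassalygo bound by only $O(r^2/\log(1/r))$, whereas the gap to be closed is of order $r^2$.

Our new step is to withhold from the localization a part of the noise with variance of order $r^2\log(1/r)$. By Slepian's inequality, a code that survives this residual noise has few close pairs at every distance. A moment inequality in the style of Sidelnikov [16] forces as many close pairs as a random code has. The two estimates meet with no logarithmic loss in the $r^2$ term.

*Notation.* Logarithms are natural. A block is $x=(x(1),\dots,x(n))\in(\mathbb R^d)^n$, and matrices act on it letter by letter. We write
$$\langle x,y\rangle=\tfrac1n\sum_k x(k)^Ty(k),\qquad |x|^2=\langle x,x\rangle,\qquad \widehat\Sigma(x)=\tfrac1n\sum_kx(k)x(k)^T.$$
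Distances between blocks use $|\cdot|$, and $\|\cdot\|$ is the Euclidean norm of a letter. The block $G$ has i.i.d. $\mathcal N(0,I_d)$ letters. The symbol $o(1)$ refers to $n\to\infty$ and is uniform over codewords. Constants in $O(\cdot)$ do not depend on $n$.

## II. Main results

### A. Vector channel

Fix $H\ne0$, $\Sigma\succ0$ and $B>0$. The channel output is $Hx+N$. The nominal noise $Z$ has i.i.d. $\mathcal N(0,\Sigma)$ letters. The ball $\mathcal S_\infty(r)$ consists of the laws of blocks $N$ that can be coupled with $Z$ so that $|N-Z|\le r$ almost surely. The ball $\mathcal S_2(r)$ requires only $\mathbb E|N-Z|^2\le r^2$. It contains the i.i.d. laws considered in [1].

A code consists of deterministic codewords $x_1,\dots,x_M$ with $|x_i|^2\le B$ and disjoint Borel decoding sets $D_i$. Its error over a ball $\mathcal S$ is
$$\max_i\ \sup_{P_N\in\mathcal S}\ \mathbb P[Hx_i+N\notin D_i].$$
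Let $C(r)$ be the supremum of the rates attainable with vanishing error over $\mathcal S_\infty(r)$.

Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le B\}$. For $Q\in\mathcal Q$ put
$$P=HQH^T,\quad K=(\Sigma+P)^{-1},\quad J=\Sigma^{-1}-K,\quad \mathcal I=\tfrac12\log\det(I_d+\Sigma^{-1}P).\tag{2}$$
When $P\neq0$, define
$$F_r(Q)=\mathcal I-r\sqrt{2\operatorname{tr}J}+r^2\,\frac{\operatorname{tr}(\Sigma^{-1}J)-\frac14\operatorname{tr}(J^2)}{\operatorname{tr}J}.$$

**Theorem II.1 (Capacity to second order).** There are $r_0,c>0$, depending only on $(H,\Sigma,B)$, such that for $0<r<r_0$,
$$\Big|\,C(r)-\sup_{Q\in\mathcal Q,\ P\ne0}F_r(Q)\Big|\le c\,r^3\log^2(1/r).$$
The upper bound also applies to codes whose error is at most any fixed $\epsilon<1$.

*Proof.* We localize the code and bound the rate of the resulting low-rate packing. A Gaussian codebook with a corrected likelihood decoder meets this bound. See Section III. ∎

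For $d=H=1$ and $\Sigma=\sigma^2$, put $\eta=B/(B+\sigma^2)$. The theorem then reads
$$C(r)=\frac12\log\Big(1+\frac B{\sigma^2}\Big)-\sqrt{2\eta}\,\frac r\sigma+\Big(1-\frac\eta4\Big)\frac{r^2}{\sigma^2}+O\big(r^3\log^2(1/r)\big).$$
The slope of (1) at $r=0$ is $-\eta/\sigma$. The initial loss here is therefore larger by the factor $\sqrt{2/\eta}$. The Elias–Bassalygo argument alone misses the term $\eta/4$.

### B. Scalar channel

Let $d=H=1$ and $\Sigma=\sigma^2$. For $0\le\varrho\le\sqrt B$, let $a\in[0,1)$ solve
$$\sqrt{B(1-a^2)}-\sigma a=\varrho,\tag{3}$$
and set
$$L_\sigma(\varrho)=-\tfrac12\log(1-a^2)=\log\frac{B+\sigma^2}{\varrho\sqrt B+\sigma\sqrt{B+\sigma^2-\varrho^2}}.$$
For $\varrho>\sqrt B$, set $a=0$ and $L_\sigma(\varrho)=0$. Define
$$R_{\rm GV}(r)=\min_{0\le\gamma<1}\Big\{L_\sigma\Big(r\sqrt{\tfrac2{1-\gamma}}\Big)-\tfrac12\log(1-\gamma^2)\Big\}.\tag{4}$$

**Theorem II.2 (Uniform scalar bounds).** For all $B,\sigma,r>0$,
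$$R_{\rm GV}(r)\le C(r)\le L_\sigma(\sqrt2\,r).\tag{5}$$
In particular, $C(r)>0$ if and only if $B>2r^2$. There are absolute constants $\delta_0,c>0$ such that, whenever $\delta=\sqrt\eta\,r/\sigma<\delta_0$,
$$C(r)\le R_{\rm GV}(r)+c\,\delta^3\log^2(1/\delta).\tag{6}$$
The upper bounds also apply at any fixed error $\epsilon<1$.

*Proof.* See Appendix B. ∎

For example, at $B=\sigma^2$ and $r=0.1\sigma$, formula (1) gives $0.301$ nats, while (5) gives $0.2549\le C(r)\le0.2559$.

**Corollary II.3 (Low SNR).** For the scalar channel, put $\mathsf s=B/\sigma^2$ and $\nu=r\sqrt{2/B}$. As $\mathsf s\to0$, uniformly over $0<\nu\le1$,
$$C(r)=(1-\nu)^2\Big(\frac{\mathsf s}2-\frac{2-\nu^2}8\,\mathsf s^2\Big)+O\big(\mathsf s^3\log^2(1/\mathsf s)\big).$$

For each fixed $\nu<1$, these two coefficients determine the minimum energy per bit and the wideband slope of [19].

**Corollary II.4 ($W_2$ ball).** Fix $0<\epsilon<1$. The supremum of the rates attainable with error at most $\epsilon$ over $\mathcal S_2(r)$ satisfies the three statements above, with $r$ replaced by $r/\sqrt\epsilon$.

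The same dependence on $\epsilon$ occurs for an average-power jammer in [7]. Both corollaries are proved in Appendix B.

## III. Proof of Theorem II.1

### A. Useful results

An *$r$-packing of rate $R$* for a noise $Z$ is a sequence, indexed by infinitely many $n$, of families $(u_i,T_i)_{i\le M}$ of blocks and closed sets. We require $\frac1n\log M\to R$ and, for some constant $\theta>0$,
$$\operatorname{dist}(T_i,T_j)\ge2r-o(1)\quad(i\ne j),\qquad \mathbb P[u_i+Z\in T_i]\ge\theta.$$
The packing has *covariance* $P$ if $\widehat\Sigma(u_i)\to P$ uniformly in $i$. All our upper bounds are proved for packings.

The first lemma is the familiar link between $W_\infty$ robustness and decision margins; see, e.g., [20].

**Lemma III.1 (Codes are packings).** Codes of rate $R$ with error at most $\epsilon<1$ over $\mathcal S_\infty(r)$ yield an $r$-packing of rate $R$ for $Z$, with covariance $HQH^T$ for some $Q\in\mathcal Q$.

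*Proof.* Let $u_i=Hx_i$ and $T_i=\{y:\operatorname{dist}(y,D_i^c)\ge r\}$. If points of $T_i$ and $T_j$ were closer than $2r$, their midpoint would lie in both $D_i$ and $D_j$.

Enumerate a countable dense subset of $D_i^c$. Whenever $u_i+Z\notin T_i$, move it to the first point of this subset at distance less than $r$. This defines a noise law in $\mathcal S_\infty(r)$, so $\mathbb P[u_i+Z\in T_i]\ge1-\epsilon$.

Finally, split $\mathcal Q$ into polynomially many cells of vanishing diameter. Keep the codewords whose $\widehat\Sigma(x_i)$ lies in the most popular cell, and pass to a subsequence along which these cells converge. ∎

**Lemma III.2 (Localization with residual noise).** Let $t,\xi\ge0$ with $\Sigma_1=\Sigma-\xi^2I_d\succ0$. Put
$$\Gamma=I_d+t\Sigma_1^{-1},\qquad\tilde\Sigma=\Gamma\Sigma_1\Gamma,$$
and define $\tilde K,\tilde J,\tilde{\mathcal I}$ by (2) with $\tilde\Sigma$ in place of $\Sigma$. Suppose there is an $r$-packing for $Z$ with covariance $P$ and rate $R>\tilde{\mathcal I}$. Then there is an $r$-packing for $\xi G$ with covariance $t^2\Gamma\tilde J\Gamma$ and rate $R-\tilde{\mathcal I}$.

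*Proof.* Write $Z=Z_1+\xi G$, where $Z_1$ is independent of $G$ and has i.i.d. $\mathcal N(0,\Sigma_1)$ letters. Let $W=u_i+\Gamma Z_1$, with density $f_i$. Let $f$ be the density of $\mathcal N(0,\tilde\Sigma+P)^{\otimes n}$. Since $\Sigma_1^{-1}Z_1=\Gamma\tilde\Sigma^{-1}(W-u_i)$, we have
$$u_i+Z_1=(I_d-t\Gamma\tilde K)W+v_i(W),\qquad v_i(w)=t\Gamma(\tilde\Sigma^{-1}u_i-\tilde Jw).$$
Moreover, $v_i(W)=t\Gamma(\tilde Ku_i-\tilde J\Gamma Z_1)$ and $\tilde KP\tilde K+\tilde J\tilde\Sigma\tilde J=\tilde J$.

Let $\mathcal W_i$ be the set of $w$ satisfying the following conditions:

1. $\mathbb P[v_i(w)+\xi G\in T_i-(I_d-t\Gamma\tilde K)w]\ge\theta/2$.
2. $\widehat\Sigma(v_i(w))=t^2\Gamma\tilde J\Gamma+o(1)$.
3. $\frac1n\log(f_i(w)/f(w))\le\tilde{\mathcal I}+o(1)$.

Under $f_i$, the first condition has probability at least $\theta/2$. For tolerances that vanish slowly enough, the other two have probability $1-o(1)$ by Chebyshev's inequality. Hence
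$$\int_{\mathcal W_i}f\ge\tfrac\theta4\,e^{-n(\tilde{\mathcal I}+o(1))}.$$
Some $w$ therefore belongs to at least $Me^{-n(\tilde{\mathcal I}+o(1))}$ of the sets $\mathcal W_i$. The corresponding points $v_i(w)$, together with the translated sets in the first condition, form the required packing. ∎

The next lemma is the core of the converse. For $0<\lambda<1$, write
$$\tau^2=2\lambda^2\log(1/\lambda),\qquad b=\tau^2/\lambda.\tag{7}$$
Note that $\lambda b^2=\tau^2b=4\lambda^3\log^2(1/\lambda)$.

**Lemma III.3 (Low-rate packings).** For every $d$ and $\kappa$ there are $\lambda_0,\kappa'>0$ with the following property. Let $\lambda<\lambda_0$ and $\omega\in[1/d,1]$. Suppose an $r$-packing for $\xi G$ has covariance $A^2\Omega$, where $A>0$, $\operatorname{tr}\Omega=1$, and
$$|\operatorname{tr}\Omega^2-\omega|\le\kappa b,\qquad\Big|\frac{2\lambda\xi}{\tau A}-1\Big|\le\kappa b,\qquad\frac{2r^2}{A^2}\ge1-b-\lambda\omega-\kappa b^2.\tag{8}$$
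Then its rate is at most $\frac12(\tau^2+\lambda^2\omega)+\kappa'\lambda b^2$.

*Proof.* See Appendix A. ∎

### B. Proof of Theorem II.1: upper bound

Take a packing from Lemma III.1, with rate $R$ and covariance $P=HQH^T$. With $t=\xi=0$, Lemma III.2 would give disjoint sets that all contain the origin, so $R\le\mathcal I$.

Let $C_0=\max_{\mathcal Q}\mathcal I>0$. Since $\sup_QF_r(Q)\to C_0$, we may assume $\mathcal I\ge C_0/2$. On this compact set, $V=\operatorname{tr}J$ is bounded away from zero, and all estimates below are uniform in $Q$. Choose
$$\lambda=r\sqrt{V/2},\qquad\omega=\frac{\operatorname{tr}J^2}{V^2},\qquad\xi=\frac\tau{\sqrt V},\qquad A=\sqrt2\,r\Big(1+\frac{b+\lambda\omega}2\Big).$$

Put $\mu=\operatorname{tr}(\Sigma^{-1}J)$ and $h=\operatorname{tr}(\Sigma^{-2}-K^2)$. We have $\tilde\Sigma=\Sigma+(2t-\xi^2)I_d+t^2\Sigma_1^{-1}$. For $t=O(r)$, Taylor expansion gives
$$\tilde{\mathcal I}=\mathcal I-tV+\tfrac12\xi^2V-\tfrac12t^2\mu+t^2h+O(\lambda b^2),\tag{9}$$
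$$\operatorname{tr}(\Gamma\tilde J\Gamma)=V+2t(\mu-h)+O(\tau^2).$$
By continuity, there is $t=O(r)$ with $t^2\operatorname{tr}(\Gamma\tilde J\Gamma)=A^2$. For this $t$,
$$tV+t^2(\mu-h)=A\sqrt V+O(\lambda b^2),\qquad t^2=2r^2/V+O(\lambda b^2).$$
Since $A\sqrt V=2\lambda+\tau^2+\lambda^2\omega$, equation (9) becomes
$$\tilde{\mathcal I}=\mathcal I-2\lambda-\tfrac12\tau^2-\lambda^2\omega+r^2\mu/V+O(\lambda b^2).$$

If $R>\tilde{\mathcal I}$, Lemma III.2 gives a packing for $\xi G$ with $\Omega=J/V+O(r)$, which satisfies (8). By Lemma III.3, in either case,
$$R\le\tilde{\mathcal I}+\tfrac12(\tau^2+\lambda^2\omega)+O(\lambda b^2)=\mathcal I-2\lambda+\frac{r^2\mu}V-\frac{\lambda^2\omega}2+O(\lambda b^2).$$
The right side equals $F_r(Q)+O(r^3\log^2(1/r))$. ∎

### C. Proof of Theorem II.1: lower bound

By continuity, it suffices to treat $Q$ with $\operatorname{tr}Q<B$ and $\mathcal I\ge C_0/2$. Draw the codewords independently with i.i.d. $\mathcal N(0,Q)$ letters. For $u=Hx$, define the information density and its gradient in $y$:
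$$\imath(u,y)=\mathcal I-\tfrac12\langle y-u,\Sigma^{-1}(y-u)\rangle+\tfrac12\langle y,Ky\rangle,\qquad s(u,y)=\Sigma^{-1}u-Jy.$$
With $V=\operatorname{tr}J$ and $t=r\sqrt{2/V}$, the decoder maximizes
$$\Lambda(u,y)=\imath(u,y)+t\big(\tfrac34|s(u,y)|^2-\langle s(u,y),Ky\rangle\big).$$

Let $u$ be sent, let $y=u+Z$, and let $u'$ be an independent competitor. Write $s=s(u,y)$ and $s'=s(u',y)$. The function $\Lambda(u',\cdot)-\Lambda(u,\cdot)$ is affine, with gradient
$$\Phi(s'-s),\qquad\Phi=I_d-t\big(\tfrac32J+K\big).$$
A perturbation of size at most $r$ can therefore make $u'$ win or tie only if
$$\Lambda(u',y)-\Lambda(u,y)+r|\Phi(s'-s)|\ge0.\tag{10}$$

Use $r|w|\le r^2/t+t|w|^2/4$, and apply the exponential Markov inequality conditionally on $(u,y)$. The factor $e^{n\imath(u',y)}$ changes the law of $u'$ to its posterior given $y$. Under the posterior, $s'$ has i.i.d. $\mathcal N(0,J)$ letters. So (10) has conditional probability at most
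$$e^{-n\imath(u,y)+nr^2/t}\prod_{k=1}^n\mathbb E\big[e^{t\Xi_k}\,\big|\,u,y\big],\tag{11}$$
where, in terms of the $k$th letters,
$$\Xi_k=\tfrac34(\|s'\|^2-\|s\|^2)-(s'-s)^TKy+\tfrac14\|\Phi(s'-s)\|^2.$$

The letters $s,s',Ky$ are independent centered Gaussians with covariances $J,J,K$. At $t=0$, the part of $\Xi_k$ that depends on $s'$ is $\|s'\|^2-s'^T(s/2+Ky)$. Consequently,
$$\mathbb E\,\Xi_k=\tfrac V2-t\big(\tfrac32\operatorname{tr}J^2+\operatorname{tr}JK\big)+O(t^2),$$
$$\mathbb E\operatorname{Var}(\Xi_k\mid u,y)=\tfrac94\operatorname{tr}J^2+\operatorname{tr}JK+O(t).$$
Since $\Xi_k$ is quadratic in a Gaussian vector, its first two conditional cumulants give $\log\mathbb E[e^{t\Xi_k}\mid u,y]$ up to $O(t^3(1+\|s\|^2+\|y\|^2))$.

By the law of large numbers, $-\frac1n\log$ of (11) converges in probability to
$$\mathcal I-\frac{r^2}t-\frac{tV}2+t^2\big(\tfrac38\operatorname{tr}J^2+\tfrac12\operatorname{tr}JK\big)+O(t^3)=F_r(Q)+O(r^3),$$
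where we used $J+K=\Sigma^{-1}$.

At any smaller rate, the probability that some competitor satisfies (10) tends to zero. So does the probability of violating the power constraint. Fix a good codebook and discard the worse half of its messages. The error over $\mathcal S_\infty(r)$ then vanishes. ∎

## IV. Conclusion

Under block Wasserstein ambiguity around a nonsingular Gaussian law and maximal error, random coding is optimal through second order in the radius. For the scalar channel it is also optimal through second order in the SNR.

We have not proved that $C(r)=R_{\rm GV}(r)$ at a fixed radius with $B>2r^2$. By Lemma III.2 with $\xi=0$, this would follow if the GV rate were optimal for spherical codes. Whether the residual noise can give it unconditionally is open, as is the extension to non-Gaussian centers.

## Appendix A: Proof of Lemma III.3

We use two standard facts.

- **Concentration** (Marton's argument applied to [18]). Two sets of standard Gaussian measure at least $e^{-h}$ are at Euclidean distance at most $2\sqrt{2h}$.
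- **Slepian's inequality** [17]. Let the $\zeta_j$ be jointly Gaussian and standard, with pairwise correlations at most $\rho\in[0,1)$. Then $\mathbb P[\max_j\zeta_j<z]$ is at most its value when all correlations equal $\rho$.

Rescale so that $A=1$. Constants in $O(\cdot)$ depend only on $d$ and $\kappa$, and $\lambda$ is small. The claimed bound is less than $\tau^2$, so we may discard points and assume $M\le e^{n\tau^2}$. Put
$$\hat u_i=u_i/|u_i|,\qquad\beta_{ij}=\langle\hat u_i,\hat u_j\rangle,\qquad\beta_*=\lambda\omega,\qquad q=\lambda^2\omega.$$
For large $n$, each set
$$\mathcal G_i=\{g:\ u_i+\xi g\in T_i,\ |\langle g,\hat u_i\rangle|\le n^{-1/4}\}$$
contains $G$ with probability at least $\theta/2$.

*1) A constraint on pairs.* Say that $i$ *reaches* $j$ at level $\ell$ if
$$\mathbb P[G\in\mathcal G_i,\ \langle G,\hat u_j\rangle\ge\ell]\ge e^{-2n\tau^2}.$$
Suppose that $i\ne j$ reach each other at a level $|\ell|\le2\tau$. By concentration, the two events contain points $g,g'$ with $|g-g'|\le5\tau$. These points satisfy $\langle\hat u_i-\hat u_j,g-g'\rangle\le-2\ell+o(1)$. Hence
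$$4r^2-o(1)\le|u_i-u_j+\xi(g-g')|^2\le2(1-\beta_{ij})-4\xi\ell+25\xi^2\tau^2+o(1).$$

By (8), $\xi\tau=O(b)$ and $2\xi\ell=\tau\ell/\lambda+O(b^2)$. So, for a suitable $\kappa_1=\kappa_1(\kappa)$ and large $n$,
$$\lambda\beta_{ij}+\tau\ell\le\Theta-\lambda b^2,\qquad\Theta=\tau^2+q+\kappa_1\lambda b^2.\tag{12}$$
Every two indices reach each other at level $-n^{-1/4}$. It follows that
$$\beta_{ij}\le\Theta/\lambda\le2b\qquad(i\ne j).\tag{13}$$

*2) Close pairs are few.* Fix $\beta\in[0,\Theta/\lambda]$ and put
$$\ell(\beta)=(\Theta-\lambda\beta)/\tau\in[0,2\tau].$$
Let $S_i$ be the set of $j\ne i$ that $i$ does not reach at this level. The union bound gives
$$\mathbb P\Big[\max_{j\in S_i}\langle G,\hat u_j\rangle<\ell(\beta)\Big]\ge\theta/2-Me^{-2n\tau^2}\ge\theta/4.$$
By (13) and Slepian's inequality, independent standard normal variables $\zeta_0,\zeta_j$ satisfy
$$\mathbb P\Big[\sqrt{2b}\,\zeta_0+\sqrt{1-2b}\,\max_{j\in S_i}\zeta_j<\sqrt n\,\ell(\beta)\Big]\ge\theta/4.$$

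Choose $z_0$ with $\mathbb P[\zeta_0<-z_0]\le\theta/8$, and let $z=(\sqrt n\,\ell(\beta)+z_0)/\sqrt{1-2b}$. Then $\mathbb P[\zeta_0<z]^{|S_i|}\ge\theta/8$, so
$$|S_i|\le\frac{\log(8/\theta)}{\mathbb P[\zeta_0\ge z]}\le\exp\Big\{n\Big(\frac{\ell(\beta)^2}{2(1-2b)}+o(1)\Big)\Big\}.$$

By (12), every pair with $\beta_{ij}\ge\beta$ has $j\in S_i$ or $i\in S_j$. Thus, uniformly in $\beta$,
$$\#\{(i,j):i\ne j,\ \beta_{ij}\ge\beta\}\le M\exp\big\{n\big(\tfrac12\ell(\beta)^2+O(\lambda b^2)+o(1)\big)\big\}.\tag{14}$$

*3) Close pairs are many.* Let $p=nq+O(1)$ be even. Let $Y$ have i.i.d. $\mathcal N(0,\Omega)$ letters, and put $\Psi=\mathbb E\,Y^{\otimes p}$ and $\omega'=\operatorname{tr}\Omega^2$. Since $\langle\hat u_i,\Omega\hat u_i\rangle=\omega'+o(1)$, Gaussian moments give
$$\langle\hat u_i^{\otimes p},\Psi\rangle=(p-1)!!\Big(\frac{\omega'+o(1)}n\Big)^{p/2},\qquad\langle\Psi,\Psi\rangle=\frac{(p-1)!!}{n^{p/2}}\,\mathbb E\langle Y,\Omega Y\rangle^{p/2}.$$
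The variable $\langle Y,\Omega Y\rangle/\omega'$ is a convex combination of variables with law $\chi_n^2/n$. Its moment of order $p/2$ is therefore at most $(1+p/n)^{p/2}$.

Apply the Cauchy–Schwarz inequality to $\frac1M\sum_i\hat u_i^{\otimes p}$ and $\Psi$, and use $(p-1)!!\ge(p/e)^{p/2}$:
$$\frac1{M^2}\sum_{i,j}\beta_{ij}^p\ge(p-1)!!\Big(\frac{\omega'+o(1)}{n+p}\Big)^{p/2}\ge\big(\beta_*e^{-1/2-O(b)}\big)^p.$$
Also, $\sum_{i,j}\beta_{ij}^{p+1}\ge0$, because it is a squared tensor norm. The polynomial $\varphi(\beta)=\beta^p(\beta+\beta_*/2)$ therefore satisfies
$$\sum_{i,j}\varphi(\beta_{ij})\ge\frac{\beta_*}2M^2\big(\beta_*e^{-1/2-O(b)}\big)^p.\tag{15}$$

*4) Comparison.* For $\beta\le\beta_*/2$ we have $\varphi(\beta)\le\beta_*(\beta_*/2)^p$. Since $1/2<e^{-1/2}$, such pairs contribute at most a vanishing fraction of the right side of (15). The diagonal contributes at most $2M$.

For the remaining pairs, split $[\beta_*/2,\Theta/\lambda]$ into $n$ equal intervals and apply (14) to each. Letting $n\to\infty$, the rate $R$ satisfies
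$$R\le\frac q2+\max\Big\{q\log\frac1{\beta_*},\ \max_{\beta_*/2\le\beta\le\Theta/\lambda}\Big[q\log\frac\beta{\beta_*}+\frac{\ell(\beta)^2}2\Big]\Big\}+O(\lambda b^2).\tag{16}$$
The first entry of the maximum is $\lambda\beta_*\log(1/\beta_*)\le\lambda^2\log(1/\lambda)=\tau^2/2$.

In the second entry, write $\beta=\beta_*(1+y)$ and $\alpha=q/\tau^2$. The expression in brackets equals
$$\frac{\tau^2}2+q\,\psi(y)+O(\lambda b^2),\qquad\psi(y)=\log(1+y)-y+\frac{\alpha y^2}2,$$
where $-1/2\le y\le(1+\kappa_1b)/\alpha$.

Here $\alpha\to0$ as $\lambda\to0$, and $\psi'(y)=y\big(\alpha-\frac1{1+y}\big)$. So $\psi$ is largest either at $0$ or at the right endpoint. At that endpoint $y$ is large and $\alpha y\le3/2$, which gives $\psi(y)\le\log(1+y)-y/4<0$. Thus $\psi\le0$, and (16) yields $R\le(\tau^2+q)/2+O(\lambda b^2)$. ∎

## Appendix B: Proof of Theorem II.2 and the corollaries

Rescale so that $\sigma=1$, and write $L=L_1$.

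*1) Converse.* Take a packing of rate $R$ from Lemma III.1. Append one letter to each codeword to make its power exactly $B$, and replace $T_i$ by $T_i\times\mathbb R$. This gives an $r$-packing of the same rate with covariance $B$.

In Lemma III.2, put $\sigma_1=\sqrt{1-\xi^2}$, $\tilde\sigma=\sigma_1+t/\sigma_1$ and $a_1^2=B/(B+\tilde\sigma^2)$. The localized points have limiting norm
$$A=(\tilde\sigma-\sigma_1)a_1=\sqrt{B(1-a_1^2)}-\sigma_1a_1,\tag{17}$$
so $\tilde{\mathcal I}=L_{\sigma_1}(A)$. Every $A\in(0,\sqrt B)$ arises from some $t>0$.

First take $\xi=0$ and $A<\min(\sqrt2r,\sqrt B)$. The localized points $v_i$ then lie in their own sets, so their mutual distances are at least $2r-o(1)$. For $m$ such points,
$$m(m-1)(4r^2-o(1))\le\sum_{i,j}|v_i-v_j|^2\le2m^2(A^2+o(1)).$$
Hence $m$ is bounded and $R\le L(A)$. Letting $A$ increase proves the upper bound in (5).

For (6), we may assume $B>2r^2$. The function $L$ is continuously differentiable, with $L'(\varrho)=-a/(1+a\varrho)$. The objective in (4) thus has negative slope at $0$, and it has an interior minimizer $\lambda$. Let $\varrho=r\sqrt{2/(1-\lambda)}$, and let $a$ correspond to $\varrho$ as in (3). Stationarity gives
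$$a\varrho=\frac{2\lambda}{1-\lambda}.\tag{18}$$
In particular $a>0$. Since $a^2\le\eta$, we also get $2\lambda^2\le a^2r^2\le\delta^2$. Define $\tau$ and $b$ by (7).

Suppose that $\tau<a$. Choose $\xi=\tau/a$ and $a_1=a\sigma_1/\sqrt{1-\tau^2}$. Then $1-a_1^2=(1-a^2)/(1-\tau^2)$, so (17) and (18) give
$$\tilde{\mathcal I}=L(\varrho)+\tfrac12\log(1-\tau^2),\qquad A=\frac{\varrho+\tau^2/a}{\sqrt{1-\tau^2}}=\varrho\Big(1+\frac b2+O(b^2)\Big).$$
The conditions (8) hold with $\omega=1$ and an absolute constant $\kappa$. By Lemmas III.2 and III.3,
$$R\le L(\varrho)+\tfrac12\lambda^2+O(\lambda b^2)\le R_{\rm GV}(r)+O\big(\delta^3\log^2(1/\delta)\big).$$

Suppose instead that $\tau\ge a$. Since $\delta^2\ge2r^4/(1+2r^2)$, a small $\delta$ forces $r$ to be small and $r^2\le\delta$. From $a^2\le\tau^2\le a^2r^2\log(1/\lambda)$ we obtain $\lambda\le e^{-1/r^2}=O(\delta^3)$. The solution of (3) is $1$-Lipschitz in its right side, and $\varrho-\sqrt2r\le\lambda\le\tau$. Its value at $\sqrt2r$ is therefore at most $2\tau$. Hence
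$$R\le L(\sqrt2r)=O(\tau^2)=O(\lambda)=O(\delta^3).$$
This proves (6) in both cases.

*2) Achievability.* Draw the codewords independently and uniformly from the sphere $|x|^2=B$, and decode to the nearest codeword. With probability tending to one, the sent word $x$ and the noise satisfy $|Z|=1+o(1)$ and $\langle x,Z\rangle=o(1)$.

Orthonormalize $(x,Z)$, and let $(\beta,\zeta)$ be the coordinates of a competitor $x'/\sqrt B$ in this frame. Their density is $\frac{n-2}{2\pi}(1-\beta^2-\zeta^2)^{(n-4)/2}$. A perturbation of size at most $r$ can make $x'$ win or tie only if
$$\sqrt B(1-\beta)-\zeta\le r\sqrt{2(1-\beta)}+o(1).\tag{19}$$
By compactness, the probability of (19) has exponent at least the infimum of $-\frac12\log(1-\beta^2-\zeta^2)$ subject to (19) without the $o(1)$. We may take $\zeta\ge0$. Substitute
$$\frac\zeta{1-\beta}=\frac a{\sqrt{1-a^2}},\qquad1-\beta=(1-a^2)(1-\gamma).$$
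Then $1-\beta^2-\zeta^2=(1-a^2)(1-\gamma^2)$, and the constraint becomes
$$\sqrt{B(1-a^2)}-a\le r\sqrt{2/(1-\gamma)}.$$
The exponent is therefore at least the minimum of the objective in (4) over $|\gamma|<1$. Negative $\gamma$ does no better than $\gamma=0$, so this minimum is $R_{\rm GV}(r)$.

The union bound and expurgation, as in Section III-C, prove the lower bound in (5). When $B>2r^2$, the objective in (4) is continuous, positive and unbounded near $\gamma=1$, so $R_{\rm GV}(r)>0$. ∎

*3) Corollary II.3.* Here $\delta\le\mathsf s$, so by (6) it suffices to expand (4). From (3), uniformly in $\nu\ge0$,
$$L(\nu\sqrt{\mathsf s})=\tfrac{\mathsf s}2(1-\nu)_+^2-\tfrac{\mathsf s^2}4(1-\nu)_+^3(1+\nu)+O(\mathsf s^3).$$
The minimizer in (4) is at most $\mathsf s$. For $0\le\gamma\le\mathsf s$, the objective equals
$$L(\nu\sqrt{\mathsf s})-\tfrac{\mathsf s}2\nu(1-\nu)\gamma+\tfrac12\gamma^2+O(\mathsf s^3).$$
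Minimizing over $\gamma$ subtracts $\mathsf s^2\nu^2(1-\nu)^2/8$, which gives the claim. ∎

*4) Corollary II.4.* This argument applies in any dimension. Take $\epsilon<\epsilon'<1$ and $\varrho=r/\sqrt{\epsilon'}$, and define $T_i$ as in Lemma III.1 with radius $\varrho$. Suppose that $\mathbb P[u_i+Z\notin T_i]\ge\epsilon'$. Making the move of that proof only on an event of probability $\epsilon'$ gives a law in $\mathcal S_2(r)$ with error at least $\epsilon'$, a contradiction. So the code yields a $\varrho$-packing, and our upper bounds apply at radius $\varrho$.

Conversely, take codes with vanishing error over $\mathcal S_\infty(\varrho)$ for some $\varrho>r/\sqrt\epsilon$. By Markov's inequality, their error over $\mathcal S_2(r)$ is at most $r^2/\varrho^2+o(1)<\epsilon$. All our bounds are continuous in the radius, so letting $\varrho\to r/\sqrt\epsilon$ from each side completes the proof. ∎
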